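\documentclass[a4paper,UKenglish]{lipics-v2021}
\nolinenumbers\hideLIPIcs

\newcommand{\ARG}{\mathrm{ARG}}
\newcommand{\cARG}{\mathrm{ARG}^{\mathrm{cnf}}}
\newcommand{\cCheck}{\mathrm{ARG\text-Check}^{\mathrm{cnf}}}
\newcommand{\cRel}{\mathrm{ARG\text-Rel}^{\mathrm{cnf}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\pr}{\mathrm{pr}}

\title{Tight Treewidth Bounds for Logic-Based Argumentation over All Finite Constraint Languages}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logic-based argumentation, one looks for a minimal consistent part of a knowledge-base that entails a claim.
Mahmood, Meier, and Schmidt studied this task in Schaefer's framework under several size parameters and proposed treewidth as the next one.
We determine the dependence on the treewidth $k$ for every finite constraint language $\Gamma$ on every finite domain, where the knowledge-base consists of $\Gamma$-formulas and the claim is a CNF.

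Unless a constant assignment satisfies all $\Gamma$-formulas, the exponent of the running time for finding an argument is governed by one quantity: the logarithm of the number of $k$-ary relations that $\Gamma$ defines.
We prove that it grows as $k$, as $k\log k$, as $k^d$ for an integer $d\ge2$, or as $2^{\Theta(k)}$.
One algorithm attains all these exponents, and the Exponential Time Hypothesis (ETH) rules out $o(k)$, $o(k\log k)$, $o(k^d)$, and $2^{o(k)}$, respectively.
We also classify the remaining languages, as well as the verification and relevance problems.

On the Boolean domain, the classification of the existence problem persists when the claim must itself be a $\Gamma$-formula.
In particular, Horn argumentation is in NP and yet, under ETH, needs time doubly exponential in the treewidth.
\end{abstract}

\section{Introduction}
An argument in the sense of Besnard and Hunter~\cite{BH01} consists of a \emph{claim} $\alpha$ and a \emph{support} $\Phi$, that is, an inclusion-minimal consistent set of formulas entailing $\alpha$.
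Three problems are central.
$\ARG$ asks whether a \emph{knowledge-base} $\Delta$ contains a support, ARG-Check whether a given set is one, and ARG-Rel whether a given formula of $\Delta$ occurs in one.
In propositional logic, $\ARG$ is $\Sigma_2^{\mathrm P}$-complete~\cite{PWA03}.

Two ways around this hardness have been combined.
Creignou, Egly, and Schmidt~\cite{CES14} restricted the formulas to conjunctions of constraints from a fixed Boolean \emph{constraint language} $\Gamma$.
Mahmood, Meier, and Schmidt~\cite{MMS21} added parameters.
They found that a small claim is of little help and named treewidth as a promising alternative.

For treewidth, fixed-parameter tractability follows from Courcelle's theorem.
What matters is how fast the running time grows with the parameter, and which restrictions on the language reduce this growth.

\begin{example}
Suppose that two parts of a knowledge-base share only the variables $x_1,\dots,x_k$.
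The formulas selected in one part impose a relation on these variables.
With literals, $2^{\Theta(k)}$ relations can arise.
With equalities, every partition can arise, which gives $2^{\Theta(k\log k)}$ relations.
Positive clauses of width $r$ give $2^{\Theta(k^r)}$.
Horn clauses of width three, with auxiliary variables, can forbid any family of $\lfloor k/2\rfloor$-element sets from being true.
This gives $2^{2^{\Theta(k)}}$ relations.
\end{example}

We show that such a count determines the complexity of argumentation, on every finite domain.

\paragraph*{Contributions}
All complexity lower bounds below assume ETH, and they hold for pathwidth.
\begin{enumerate}
\item Let $s_\Gamma(k)$ be the logarithm of the number of $k$-ary relations defined by existentially quantified $\Gamma$-formulas.
For every finite $\Gamma$ with a nontrivial relation, we determine the order of $s_\Gamma(k)$ (Theorem~\ref{thm:count}).
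It is $k$, $k\log k$, $k^d$, or $2^{\Theta(k)}$, and the case is decidable.

\item We classify all three problems for every finite $\Gamma$ on every finite domain, with claims in CNF (Theorem~\ref{thm:main}).
For $\ARG$, the optimal exponent has the order of $s_\Gamma(k)$ unless $\Gamma$ has a constant solution.
For ARG-Rel, the same holds outside one polynomial-time class of languages.
The algorithm needs no knowledge of the structure of $\Gamma$.

\item In the original setting of~\cite{CES14,MMS21}, $\Gamma$ is Boolean and the claim is a $\Gamma$-formula.
Here we classify $\ARG$ completely (Theorem~\ref{thm:bool} and Table~\ref{tab:bool}).
The NP-complete cases split into infinitely many levels.
The top level, which contains the Horn fragment, is as expensive as full propositional logic.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
Boolean language $\Gamma$ & dependence on treewidth\\
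\hline
$0$- or $1$-valid, and Schaefer & polynomial time\\
$0$- or $1$-valid & $2^{\Theta(k)}$\\
conjunctions of literals & $2^{\Theta(k)}$\\
affine and bijunctive & $2^{\Theta(k\log k)}$\\
affine or bijunctive & $2^{\Theta(k^2)}$\\
IHS-B of least width $r\ge3$ & $2^{\Theta(k^r)}$\\
all others, including the full Horn-3 language & $2^{2^{\Theta(k)}}$\\
\hline
\end{tabular}
\caption{$\ARG(\Gamma)$ in Schaefer's framework. The first matching row applies. Lower bounds assume ETH.}\label{tab:bool}
\end{table}

\paragraph*{Related Work}
Fichte, Hecher, Mahmood, and Meier~\cite{FHMM21} proved treewidth upper and lower bounds for logic-based argumentation with unrestricted propositional formulas.
Related bounds for problems with a quantifier alternation appear in~\cite{LM17,LMM18}.
We know of no earlier treewidth classification of logic-based argumentation by constraint language.

Each type of exponent is known from individual graph problems: $k\log k$ from~\cite{LMS18}, $k^d$ from~\cite{CMPP17}, and a doubly exponential bound inside NP from Foucaud et al.~\cite{FGK24}.
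Like the latter authors, we use a Sperner family to pass many bits through a small separator.
Our independent families are a form of non-redundancy in the sense of~\cite{BCK20}.

The counting problem goes back to Berman et al.~\cite{BIMMVW10}, who count with equality allowed.
They proved that the logarithm of the count is polynomial exactly in the presence of an edge polymorphism, and they studied the very slow growth of the arithmetical case.
Their compact representations give $O(k^{d+1})$ for a $(d+1)$-edge polymorphism.
Tight running times require the exact order, which we show to be $k^d$ for the least such $d$ if $d\ge2$.
For this we use a theorem of Kearnes and Szendrei~\cite{KS12}.
The doubly exponential case rests on a theorem of Barto~\cite{Barto18}.
The use of non-modularity as a source of hardness follows Bova, Chen, and Valeriote~\cite{BCV13}.

\section{Preliminaries}
Throughout, $D$ is a finite set with $|D|\ge2$, and $\Gamma$ is a fixed finite set of nonempty relations on $D$.
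Hidden constants may depend on $\Gamma$.
We write $[k]=\{1,\dots,k\}$ and use $N$ for the input length.

\paragraph*{Parameterized Complexity}
We refer to~\cite{CFK15} for tree and path decompositions.
By sparsification~\cite{IPZ01}, ETH implies that satisfiability of 3-CNFs with $M$ clauses cannot be decided in time $2^{o(M)}$.
This remains true if every variable has a bounded number of occurrences.

Let $e(k)$ be $k\log k$ or $k^d$ with $d\ge1$.
A problem \emph{has exponent $e$} if it can be solved in time $2^{O(e(k))}N^{O(1)}$ and, under ETH, not in time $2^{o(e(k))}N^{O(1)}$.
For $e(k)=2^k$, we read $O(e(k))$ as $2^{O(k)}$, $\Theta(e(k))$ as $2^{\Theta(k)}$, and $o(e(k))$ as $2^{o(k)}$.

\paragraph*{Logic-based Argumentation}
A \emph{$\Gamma$-formula} is a conjunction of constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$.
A \emph{clause} is a disjunction of literals $x\ne a$ with $a\in D$, and a \emph{CNF} is a conjunction of clauses.
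On $\{0,1\}$ these are the usual notions.
Every constraint is equivalent to a CNF on the same variables.

In $\cARG(\Gamma)$, $\cCheck(\Gamma)$, and $\cRel(\Gamma)$, the knowledge-base or proposed support is a set of $\Gamma$-formulas, and the claim is a CNF.
In $\ARG(\Gamma)$, the claim is a $\Gamma$-formula.
A support exists if and only if some consistent subset of $\Delta$ entails $\alpha$.
A formula $\psi$ occurs in a support if and only if
\begin{equation}\label{eq:rel}
\text{some $\Phi\subseteq\Delta\setminus\{\psi\}$ has $\Phi\cup\{\psi\}$ consistent, $\Phi\cup\{\psi\}\models\alpha$, and $\Phi\not\models\alpha$.}
\end{equation}

The \emph{graph} of an instance has a vertex for each variable and for each formula of $\Delta$ (for verification, of the proposed support).
A formula is adjacent to its variables.
Two variables are adjacent if they share a constraint or clause, in the knowledge-base or in the claim.
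The parameter $k$ is the treewidth of this graph.

Our hard instances have path decompositions in which every formula lies entirely in one bag.
So the results also hold if the variables of each formula are required to form a clique.

\subsection{Constraint Languages}
See~\cite{BKW17} for the algebraic background.
We call $\Gamma$
\begin{itemize}
\item \emph{nontrivial} if some $r$-ary $R\in\Gamma$ differs from $D^r$;
\item \emph{constant-valid} if, for some $a\in D$, every $R\in\Gamma$ contains $(a,\dots,a)$;
\item \emph{monotone} if, for some $a\in D$, every $R\in\Gamma$ is closed under replacing any one entry of a tuple by $a$.
\end{itemize}
Monotone languages are constant-valid.
On $\{0,1\}$, the last two notions mean ``$0$- or $1$-valid'' and ``positive or negative''.

Fix $k$ variables, and consider the relations on them defined by formulas $\exists\bar y\,\varphi$, where $\varphi$ is a possibly empty $\Gamma$-formula.
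Equality is not available unless $\Gamma$ defines it.
Let $s_\Gamma(k)$ be the binary logarithm of the number of these relations.
This function is nondecreasing.

A \emph{polymorphism} is an operation on $D$ that preserves every relation of $\Gamma$.
A ternary operation $f$ is \emph{Mal'tsev} if $f(x,y,y)=f(y,y,x)=x$, and \emph{majority} if $f(x,x,y)=f(x,y,x)=f(y,x,x)=x$.
For $d\ge2$, a \emph{$d$-edge} operation has arity $d+1$ and satisfies
\[
f(y,y,x,x,\dots,x)=f(y,x,y,x,\dots,x)=x,
\]
as well as $f(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in position four or later.
The $2$-edge operations are the Mal'tsev operations, up to the order of arguments.

\begin{definition}\label{def:e}
The function $e_\Gamma$ is given by the first line that applies:
\[
e_\Gamma(k)=\begin{cases}
k&\text{every relation of $\Gamma$ is a product of unary relations,}\\
k\log k&\text{$\Gamma$ has a Mal'tsev and a majority polymorphism,}\\
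k^2&\text{$\Gamma$ has a Mal'tsev polymorphism,}\\
k^d&\text{$d\ge2$ is least such that $\Gamma$ has a $(d+1)$-edge polymorphism,}\\
2^k&\text{$\Gamma$ has no edge polymorphism.}
\end{cases}
\]
\end{definition}

Let $\A$ be the algebra on $D$ whose operations are the idempotent polymorphisms of $\Gamma$, and let $\mathcal V$ be the variety it generates.
Fix tuples $\bx,\by$ over $D$ such that $(\bx_i,\by_i)$ lists every ordered pair of distinct elements exactly once.
They freely generate the two-generated free algebra of $\mathcal V$.
A \emph{block} is a tuple of distinct variables of the same length as $\bx$.

A subalgebra of $\A^n$ is \emph{critical} if it is meet-irreducible among the subalgebras of $\A^n$ and is not a direct product of two relations of smaller arity.
A relation $R$ has the \emph{parallelogram property} if, for every partition of its coordinates into two parts, $(p,q),(p',q),(p',q')\in R$ implies $(p,q')\in R$.
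We use the following known results.

\begin{proposition}\label{prop:algebra}
\begin{enumerate}
\item The nonempty subalgebras of powers of $\A$ are exactly the nonempty relations with a primitive positive definition from $\Gamma$, equality, and the singleton unary relations~\cite{BKW17}.
\item $\Gamma$ has a $d$-edge polymorphism if and only if $(\bx,\dots,\bx)$ lies in the subalgebra generated by the other elements of $\{\bx,\by\}^d$. In that case $\mathcal V$ is congruence modular~\cite{BIMMVW10}.
\item If $\mathcal V$ is congruence modular, then $\Gamma$ has an edge polymorphism~\cite{Barto18}.
\item $\mathcal V$ is congruence modular if it has terms $t_1,\dots,t_n$ satisfying
\begin{align*}
t_i(x,x,y,y,y)&=x, & t_1(x,y,x,y,x)&=x,\\
t_i(x,y,x,y,y)&=t_{i+1}(x,y,x,y,x), & t_n(x,y,x,y,y)&=y.
\end{align*}
\item If $\Gamma$ has a $(d+1)$-edge polymorphism, then every critical subalgebra of $\A^n$ with $n>d$ has the parallelogram property~\cite{KS12}.
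\item Suppose that $\Gamma$ has a Mal'tsev but no majority polymorphism. Then some $B\subseteq D$ has a map $\kappa$ onto a nontrivial abelian group such that $\{(a,b,c)\in B^3\mid\kappa(a)+\kappa(b)=\kappa(c)\}$ is a subalgebra of $\A^3$.
\end{enumerate}
\end{proposition}

Item~4 is an instance of the test of Dent, Kearnes, and Szendrei~\cite{DKS12}: idempotent identities force modularity if their derivative is inconsistent.
Here the first identity makes $t_i$ weakly independent of its last argument.
The derivative declares it independent of that argument, and $x=y$ follows.

In item~6, $\mathcal V$ is modular but not distributive~\cite{Pixley63}, and hence not meet-semidistributive.
A subalgebra of $\A$ then has a nontrivial quotient whose operations are affine over a module~\cite{Szendrei92,Valeriote09}.
Idempotent affine operations preserve $x+y=z$.

\subsection{Technical Implementation Results}
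We assume neither constants nor equality in $\Gamma$.
Instead, we reserve a variable $v_a$ for each $a\in D$ and call an assignment \emph{standard} if it maps every $v_a$ to $a$.
A $\Gamma$-formula \emph{implements} a relation $S$ on distinct unreserved variables $\bar x$ if $S$ is the projection of its standard models to $\bar x$.
Its other unreserved variables are \emph{auxiliary}.
Each use of such a formula has fresh auxiliary variables unless stated otherwise.

\begin{lemma}\label{lem:implement}
Let $S$ be a nonempty subalgebra of $\A^n$ with no constant coordinate and no two coordinates that agree on all of $S$.
Then some $\Gamma$-formula implements $S$.
\end{lemma}
\begin{proof}
Take a definition from Proposition~\ref{prop:algebra}(1).
Replace each singleton constraint $z\in\{a\}$ by $z=v_a$, and remove all equalities by identifying variables.
As $S$ is nonempty, no two reserved variables are identified.
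By the other assumptions, no free variable is identified with a reserved variable or with another free variable.
\end{proof}

We use two ways of storing information in $O(k)$ variables.

\begin{definition}
An \emph{independent family} of order $k$ and size $M$ consists of $\Gamma$-formulas $C_1,\dots,C_M$ and CNFs $\beta_1,\dots,\beta_M$.
They share $O(k)$ variables, and each $C_j$ has $O(k)$ auxiliary variables in addition.
We require the following.
\begin{enumerate}
\item $\bigwedge_jC_j$ has a standard model.
\item Every standard model of $C_j$ satisfies $\beta_j$.
\item For every $j$, some standard model of $\bigwedge_{i\ne j}C_i$ violates $\beta_j$.
\end{enumerate}
A \emph{function family} of order $k$ and size $M$ consists of a map $\kappa$ from a set $B\subseteq D$ onto a set $G$, and distinct functions $g_1,\dots,g_M\colon G^k\to G$.
Write $u\approx u'$ for the relation $\kappa(u)=\kappa(u')$ on $B$.
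Write $y\approx g_c(\bar x)$ for the relation $\kappa(y)=g_c(\kappa(x_1),\dots,\kappa(x_k))$ on $B$.
We require that all these relations be implemented with $O(k)$ auxiliary variables.
\end{definition}

\begin{lemma}\label{lem:families}
Let $\Gamma$ be nontrivial.
The following families of order $k$ exist and can be constructed in time polynomial in $k$ and their size:
\begin{enumerate}
\item an independent family of size $k$;
\item an independent family of size $k^d$, if $d\ge2$ and $\Gamma$ has no $d$-edge polymorphism;
\item an independent family of size $\binom k{\lfloor k/2\rfloor}$, if $\Gamma$ has no edge polymorphism;
\item a function family of size $k$, if $\Gamma$ has a Mal'tsev polymorphism and contains a relation that is not a product of unary relations;
\item a function family of size $2^k$, if $\Gamma$ has a Mal'tsev but no majority polymorphism.
\end{enumerate}
\end{lemma}
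\begin{proof}
(1.) Take $R\in\Gamma$ and a tuple outside $R$.
Apply $R$ to $k$ disjoint tuples of variables, and let $\beta_j$ exclude the chosen tuple on the $j$th of them.

(2.) Let $S$ be generated by $\{\bx,\by\}^d\setminus\{(\bx,\dots,\bx)\}$.
By Proposition~\ref{prop:algebra}(2), it omits $(\bx,\dots,\bx)$.
Within a block, the coordinates are nonconstant and pairwise different, by the choice of $\bx$ and $\by$.
For any two blocks, there are two generators that agree on one block and take the values $\bx$ and $\by$ on the other.
So coordinates from different blocks differ too, and Lemma~\ref{lem:implement} applies.

Take blocks $p_{i,j}$ for $i\in[d]$ and $j\in[k]$.
For $J=(j_1,\dots,j_d)\in[k]^d$, let $C_J$ implement $S(p_{1,j_1},\dots,p_{d,j_d})$.
Let $\beta_J$ be the clause saying that these $d$ blocks are not all equal to $\bx$.
Setting every block to $\by$ satisfies all $C_J$.
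Setting exactly the blocks of $J$ to $\bx$, and the others to $\by$, violates $\beta_J$ and satisfies every other $C_{J'}$.

(3.) Let $S$ be generated by
\[
(\bx,\bx,\bx),\quad(\bx,\by,\by),\quad(\by,\bx,\bx),\quad(\by,\by,\by),\quad(\by,\bx,\by).
\]
As in (2.), Lemma~\ref{lem:implement} applies.
Consider the digraph with an arc $z\to z'$ whenever $(\bx,z,z')\in S$.
Each arc is obtained by applying a five-ary term to the generators.
A walk from $\bx$ to $\by$ would therefore give the identities of Proposition~\ref{prop:algebra}(4), and hence an edge polymorphism by item~3 of that proposition.
So no such walk exists.

Take blocks $p_1,\dots,p_k$, and let $\ell=\lfloor k/2\rfloor$.
For every $\ell$-element set $T=\{i_1,\dots,i_\ell\}\subseteq[k]$, put
\[
C_T=S(p_{i_1},z_0,z_1)\land S(p_{i_2},z_1,z_2)\land\dots\land S(p_{i_\ell},z_{\ell-1},z_\ell).
\]
Here $z_0$ and $z_\ell$ consist of the reserved variables for $\bx$ and $\by$, and the other $z_i$ are auxiliary blocks.
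Let $\beta_T$ say that not all $p_i$ with $i\in T$ equal $\bx$.
Since there is no walk from $\bx$ to $\by$, every standard model of $C_T$ satisfies $\beta_T$.

Conversely, suppose that all $p_i$ lie in $\{\bx,\by\}$ and that $p_i=\by$ for some $i\in T$.
Then the generators satisfy $C_T$: the $z$-blocks switch from $\bx$ to $\by$ at that position.
In particular, the all-$\by$ assignment extends to a model of every $C_T$.
Now set $p_i=\bx$ exactly for $i\in T$.
This violates $\beta_T$ and extends to every other $C_{T'}$, because $T'\not\subseteq T$.

(4.) Let $R\in\Gamma$ not be a product.
Choose a minimal set $I$ of coordinates such that some tuple $t\in\prod_{i\in I}\pr_iR$ lies outside $\pr_IR$.
Then $|I|\ge2$, and we may assume $1,2\in I$.
Put $v_{t_i}$ in each position $i\in I\setminus\{1,2\}$, and auxiliary variables in the positions outside $I$.
This implements a binary relation $Q$.
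By minimality of $I$, we have $t_1\in\pr_1Q$ and $t_2\in\pr_2Q$, whereas $(t_1,t_2)\notin Q$.

A Mal'tsev operation preserves $Q$, so $Q$ is a disjoint union of complete bipartite relations.
There are at least two of them.
Thus $Q(u,z)\land Q(u',z)$ implements an equivalence relation $\approx$ on $B=\pr_1Q$ with at least two classes.
Let $\kappa$ be the quotient map, and take the $k$ projections as functions.
The constraints $x_i\approx x_i$ restrict all inputs to $B$.

(5.) Lemma~\ref{lem:implement} applies to the ternary relation of Proposition~\ref{prop:algebra}(6).
Fixing one summand to a preimage of $0$ implements $\approx$.
For $c\subseteq[k]$, take the sum of the arguments indexed by $c$.
These $2^k$ functions are distinct, and each is implemented by a chain of at most $k$ additions.
\end{proof}

\subsection{Counting Definable Relations}

\begin{theorem}\label{thm:count}
If $\Gamma$ is nontrivial, then $s_\Gamma(k)=\Theta(e_\Gamma(k))$.
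\end{theorem}
\begin{proof}
For the lower bound, use Lemma~\ref{lem:families}.
Different subfamilies of an independent family define different relations on the shared and reserved variables.
So a family of size $M$ gives $s_\Gamma(O(k))\ge M$.
For a function family of size $M$, the formulas $\bigwedge_{i\le k}y_i\approx g_{c_i}(\bar x)$ define $M^k$ different relations.
This gives $s_\Gamma(O(k))\ge k\log M$.
These bounds cover all five lines of Definition~\ref{def:e}.

For the upper bound, products define only products, of which there are $2^{O(k)}$.
Also, $s_\Gamma(k)\le|D|^k$ always holds.
In the other three cases, every definable relation is a subalgebra of $\A^k$, and Lemma~\ref{lem:subpowers} below applies.
\end{proof}

We first count small quotients.
The modular case of the next lemma also follows from a more general result of Barto and Mottet~\cite{BM23}.

\begin{lemma}\label{lem:quotients}
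Let $Q$ be a subalgebra of $\A^k$.
If $\mathcal V$ is congruence modular, then $Q$ has $2^{O(k)}$ congruences with at most $|D|$ classes.
If $\mathcal V$ is congruence distributive, then it has $k^{O(1)}$ such congruences.
\end{lemma}
\begin{proof}
Call these congruences \emph{small}.
The kernels of the $k$ projections are small and meet to zero.
By modularity, the congruence lattice of $Q$ therefore has height $h\le k|D|$.
If it is distributive, it has $h$ meet-irreducible elements.
Every small congruence is a meet of fewer than $|D|$ of them, which proves the second statement.

In general, a small congruence is reached from the top in fewer than $|D|$ covering steps, all through small congruences.
So it suffices to bound the set $\mathcal C$ of small lower covers of one congruence $\beta$ by $2^{O(h)}$.
In the modular interval $[\bigwedge\mathcal C,\beta]$, the bottom is a meet of coatoms.
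Hence the interval is complemented, and it is a direct product of irreducible projective geometries~\cite{Birkhoff67}.
Their ranks sum to at most $h$.

A factor of rank one has one coatom.
A factor of rank $t\ge2$ contributes at least two members $\gamma,\gamma'$ to $\mathcal C$, since the members of $\mathcal C$ meet to the bottom.
The congruence $\gamma\land\gamma'$ has at most $|D|^2$ classes.
Thus the height-two interval $[\gamma\land\gamma',\beta]$ has at most $c$ elements, where $c$ is the number of partitions of a set of size $|D|^2$.
The geometry then has order less than $c$, and so at most $c^t$ coatoms.
Summing over the factors gives $|\mathcal C|\le hc^h$.
\end{proof}

\begin{lemma}\label{lem:subpowers}
If $\Gamma$ has a $(d+1)$-edge polymorphism, where $d\ge1$, then $\A^k$ has $2^{O(k^d+k^2)}$ subalgebras.
If $\Gamma$ has a Mal'tsev and a majority polymorphism, then it has $2^{O(k\log k)}$ subalgebras.
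\end{lemma}
\begin{proof}
Let $R$ be a nonempty subalgebra of $\A^k$, and put $R_j=\pr_{[j]}R$.
For $j\ge2$, view $R_j$ as a bipartite graph between $R_{j-1}$ and $B_j=\pr_jR$.
Lying in the same connected component is a congruence $\theta_j$ on $B_j$.
Sending each element of $R_{j-1}$ to the class of its neighbours is a homomorphism $h_j\colon R_{j-1}\to B_j/\theta_j$.
Put
\[
\widehat R_j=\{(q,a)\in R_{j-1}\times B_j\mid a\in h_j(q)\}.
\]
This relation completes each component to a complete bipartite graph.
Every relation that contains $R_j$ and has the parallelogram property therefore contains $\widehat R_j$.

We claim that
\begin{equation}\label{eq:decomp}
R_j=\{\,t\in\widehat R_j\mid \pr_It\in\pr_IR\text{ for all $I\subseteq[j]$ with }|I|\le d\,\}.
\end{equation}
The inclusion from left to right is clear.
Let $t$ belong to the right-hand side.
It suffices to show $t\in S$ for every meet-irreducible proper subalgebra $S\supseteq R_j$ of $\A^j$.

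If such an $S$ is a direct product, then one factor is full, by meet-irreducibility.
So $S$ is a critical relation on some set $I$ of coordinates and leaves the others free.
If $|I|\le d$, then $\pr_It\in\pr_IR$ gives $t\in S$.
Otherwise, $S$ has the parallelogram property by Proposition~\ref{prop:algebra}(5), and $t\in\widehat R_j\subseteq S$.
This proves~\eqref{eq:decomp}.

There are $2^{O(k^d)}$ possibilities for all projections of $R$ of arity at most $d$.
Given these and $R_{j-1}$, the relation $R_j$ is determined by $\theta_j$ and $h_j$.
There are $O(1)$ choices for $\theta_j$, and $O(1)$ choices for $h_j$ once its kernel is fixed.
By Lemma~\ref{lem:quotients}, there are $2^{O(k)}$ possible kernels.
Multiplying over $j$ gives the first bound.

With a Mal'tsev and a majority polymorphism, we can take $d=1$, and $\mathcal V$ is congruence distributive.
Each step then has $k^{O(1)}$ possibilities, which gives the second bound.
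\end{proof}

The function $e_\Gamma$ can be computed from $\Gamma$.
Test for a walk from $\bx$ to $\by$ in the finite digraph of Lemma~\ref{lem:families}(3).
If there is none, that construction makes $s_\Gamma$ exponential, so no edge polymorphism exists by Lemma~\ref{lem:subpowers}.
If there is one, an edge polymorphism exists, and exhaustive search finds the least arity.
The other conditions of Definition~\ref{def:e} are finite checks.

\section{Parameter: Treewidth}
Call $\Gamma$ \emph{Taylor} if it has an idempotent weak near-unanimity polymorphism.
For such $\Gamma$, satisfiability with preassigned variables is in P~\cite{Bulatov17,Zhuk20}.
Otherwise, $\Gamma$ together with the singletons has a primitive positive interpretation of 3-SAT~\cite{BKW17}.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of nonempty relations on a finite domain.
\begin{enumerate}
\item If $\Gamma$ is not constant-valid, then $\cARG(\Gamma)$ has exponent $e_\Gamma$.
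\item If $\Gamma$ is not monotone, then $\cRel(\Gamma)$ has exponent $e_\Gamma$. Otherwise it is in $\mathrm P$.
\item $\cCheck(\Gamma)$ is in $\mathrm P$ if $\Gamma$ is Taylor, and has exponent $k$ otherwise. The same holds for $\cARG(\Gamma)$ if $\Gamma$ is constant-valid.
\end{enumerate}
\end{theorem}
\begin{proof}
A language that is not monotone is nontrivial, so Theorem~\ref{thm:count} applies whenever we claim exponent $e_\Gamma$.
The upper bounds then follow from Lemma~\ref{lem:algorithm}.
The lower bounds follow from Lemmas~\ref{lem:choice} and~\ref{lem:eth}.
The monotone case and (3.) are proved in Lemma~\ref{lem:rest}.
\end{proof}

\begin{lemma}\label{lem:algorithm}
$\cARG(\Gamma)$ and $\cRel(\Gamma)$ can be solved in time $2^{O(k+s_\Gamma(O(k)))}N^{O(1)}$.
\end{lemma}
\begin{proof}
In time $2^{O(k)}N^{O(1)}$, compute a tree decomposition of maximum degree three with bags of size $w=O(k)$~\cite{CFK15}.
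Let $X_t$ be the set of variables in bag $t$.
The variables of a constraint of $\delta\in\Delta$ form a clique with $\delta$.
Assign this occurrence of the constraint to a bag containing that clique.
Likewise, assign each clause of $\alpha$ to a bag containing its variables.

A \emph{label} of $t$ selects some of the formulas in its bag.
For each neighbour $t'$, it also specifies two relations $M_{t\to t'}$ and $M_{t'\to t}$ on $X_t\cap X_{t'}$.
Let $L_t$ be the conjunction of the constraints assigned to $t$ that come from selected formulas.
We impose three conditions.
\begin{enumerate}
\item Adjacent labels agree on their two common relations and on the selection of their common formulas.
\item $M_{t\to t'}$ is the projection to $X_t\cap X_{t'}$ of $L_t\land\bigwedge_{t''\ne t'}M_{t''\to t}$, where $t''$ ranges over the neighbours of $t$.
\item $L_t\land\bigwedge_{t''}M_{t''\to t}$ is satisfiable and entails the clauses assigned to $t$.
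\end{enumerate}

By (1.), the selections describe a set $\Phi\subseteq\Delta$.
Every $\Phi$ has exactly one labelling that satisfies (1.) and (2.).
Indeed, by induction from the leaves, $M_{t\to t'}$ must be the projection of the constraints of $\Phi$ assigned on the side of $t$.
The formula in (3.) then defines the projection of the models of $\Phi$ to $X_t$.
So (3.) holds everywhere if and only if $\Phi$ is consistent and entails $\alpha$.

We compute a list of candidates for each $M_{t\to t'}$, again from the leaves.
Apply (2.) to all selections at $t$ and all candidates for the incoming relations, and discard duplicates.
Each candidate is defined by an existentially quantified $\Gamma$-formula.
Hence each list has at most $2^{s_\Gamma(w)}$ entries, and a node has at most $2^{w+6s_\Gamma(w)}$ labels.
Relations are stored as tables of size at most $|D|^w$.
A single pass over the tree decides whether a valid labelling exists.

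For relevance, we use~\eqref{eq:rel}.
Require $\psi$ to be selected, and try each clause $\gamma$ of $\alpha$ in turn.
Add to each label an assignment to $X_t$, with agreement between neighbours.
Require it to satisfy the constraints assigned to $t$ from selected formulas other than $\psi$, and to violate $\gamma$ at the bag of $\gamma$.
This costs a factor $|D|^w$ per label.
\end{proof}

For the lower bounds, it is convenient to have mutually exclusive formulas.
A \emph{choice system} has shared variables, which include the reserved ones, and a nonempty list of \emph{groups}.
Each group has private variables and a nonempty list of \emph{options}.
These are $\Gamma$-formulas over the shared variables and the private variables of the group.
The system also has a CNF claim.
Each of its clauses uses private variables of at most one group.

A \emph{choice} takes one option from every group.
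We require every choice to have a standard model.
The system is \emph{solvable} if, for some choice, all standard models satisfy the claim.
Its \emph{width} is the largest of the number of shared variables, the number of private variables of a group, and the logarithm of the number of options of a group.

\begin{lemma}\label{lem:choice}
Solvability of choice systems of width $w$ reduces in polynomial time to $\cARG(\Gamma)$ if $\Gamma$ is not constant-valid, and to $\cRel(\Gamma)$ if $\Gamma$ is not monotone.
The resulting instances have pathwidth $O(w)$.
\end{lemma}
\begin{proof}
Suppose first that $\Gamma$ is not constant-valid, and let $r$ be its maximum arity.
Take $r|D|$ variables, and apply every relation of $\Gamma$ to every tuple of distinct variables.
Any assignment gives $r$ of the variables the same value, so this set of constraints is unsatisfiable.
Each constraint alone is satisfiable.
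Splitting a minimal unsatisfiable subset gives satisfiable formulas $P_0,P_1$ whose conjunction is unsatisfiable.

Number the options of each group by distinct strings $c\in\{0,1\}^b$, where $1\le b=O(w)$.
Take $b$ disjoint fresh copies $(P_0^i,P_1^i)$ of this pair for the group, and conjoin $\bigwedge_{i\le b}P^i_{c_i}$ to option $c$.
Let $\Delta$ consist of all the modified options.
Obtain $\alpha$ by adding the literals $v_a\ne a$, for all $a\in D$, to every clause of the claim.
Thus a set entails $\alpha$ exactly when its standard models satisfy the original claim.

A consistent subset of $\Delta$ contains at most one option per group.
It can be extended to a choice, and extension preserves entailment.
Conversely, every choice is consistent.
The added formulas do not change its standard models on the old variables.
So a support exists if and only if the system is solvable.

For the decomposition, use one bag per option, with the options of a group placed consecutively.
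The bag holds the option, the shared variables, and all old and new private variables of its group.

Now suppose that $\Gamma$ is not monotone.
Consider all constraints that have a variable $z$ in one position, have reserved variables in the other positions, and have a standard model.
By non-monotonicity, every value of $z$ violates one of them.
Splitting a minimal subset without a standard model gives $P_0,P_1$ that have standard models separately but not together.
Repeat the construction with this pair, sharing the reserved variables among all copies.

Choose $R\in\Gamma$ and a tuple $t\notin R$.
Add $\psi=R(\bar z)$ on fresh variables to $\Delta$, and add the clause
\[
\gamma=(\bar z\ne t)\lor\bigvee_{a\in D}(v_a\ne a)
\]
to $\alpha$.
One further bag covers both.
A choice that solves the system satisfies~\eqref{eq:rel}, since it entails $\gamma$ only together with $\psi$.

Conversely, let $\Phi$ satisfy~\eqref{eq:rel}.
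As $\Phi$ does not entail the new claim, it has a standard model.
So it contains at most one option per group.
As $\psi$ is satisfiable on fresh variables, $\Phi$ entails all clauses other than $\gamma$.
Any choice extending $\Phi$ solves the system.
\end{proof}

\begin{lemma}\label{lem:eth}
Let $\Gamma$ be nontrivial.
Under ETH, solvability of choice systems of width $w$ cannot be decided in time $2^{o(e_\Gamma(w))}N^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\varphi$ be a 3-CNF with clauses $\gamma_1,\dots,\gamma_M$ and $n\le3M$ variables, each with a bounded number of occurrences.
We distinguish which family from Lemma~\ref{lem:families} belongs to the relevant line of Definition~\ref{def:e}.

\textbf{Case 1.} The family is independent, which covers lines one, four, and five.
Choose the least order $k$ for which it has at least $M$ members, and keep $M$ of them.
For each variable $p$ of $\varphi$, form a group with one option for each truth value $b$.
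The option is the conjunction of those $C_j$ for which $p=b$ satisfies $\gamma_j$.
The claim is $\bigwedge_j\beta_j$.

Choices correspond to truth assignments, and all of them have standard models.
By independence, the standard models of a choice all satisfy $\beta_j$ exactly when the choice contains a copy of $C_j$.
This happens exactly when the truth assignment satisfies $\gamma_j$.
So the system is solvable if and only if $\varphi$ is satisfiable.

It has polynomial size and width $O(k)$.
In lines one and four, we have $e_\Gamma(k)=O(M)$, and in line five, $k=O(\log M)$.
The excluded running time would thus decide $\varphi$ in time $2^{o(M)}$.

\textbf{Case 2.} We have a function family, which covers lines two and three.
Put $\ell=\lfloor\log_2k\rfloor$ in line two and $\ell=k$ in line three.
Choose the least $k$ with $k\ell\ge n$, and index $2^\ell$ of the functions by $\{0,1\}^\ell$.
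Divide the variables of $\varphi$ into $k$ parts of size $\ell$, adding unused variables if necessary.

The shared variables are $x_1,\dots,x_k,y_1,\dots,y_k$ and the reserved ones.
For each part $i$, form a group with the options
\[
y_i\approx g_c(\bar x),\qquad c\in\{0,1\}^\ell.
\]
For each clause $\gamma_j$, form a group with private variables $u_j,u'_j$.
Whenever assigning $c$ to part $i$ makes a literal of $\gamma_j$ true, this group has the option
\[
(u_j\approx y_i)\land(u'_j\approx g_c(\bar x)).
\]
The options of one group reuse the same $O(k)$ auxiliary variables.
The claim consists of the clauses $u_j\ne a\lor u_j'\ne b$, for all $j$ and all $a,b\in B$ with $\kappa(a)\ne\kappa(b)$.

Fix a choice, and let $c_i$ be the string chosen for part $i$.
Every $\bar x\in B^k$ extends to a standard model.
Suppose that the group of $\gamma_j$ chooses $(i,c)$.
Then $u_j\approx u'_j$ holds in all standard models exactly when $g_c=g_{c_i}$, that is, when $c=c_i$.
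So the strings $c_1,\dots,c_k$ extend to a solving choice if and only if they satisfy $\varphi$.

The width is $O(k)$, and $e_\Gamma(k)=O(n)$.
The size is $2^{O(\ell)}M^{O(1)}=2^{o(M)}$.
Again the excluded running time would contradict ETH.
\end{proof}

\begin{lemma}\label{lem:rest}
$\cRel(\Gamma)$ is in $\mathrm P$ for monotone $\Gamma$, and Theorem~\ref{thm:main}(3) holds.
\end{lemma}
\begin{proof}
Let $\Gamma$ be monotone with value $a$.
Every set of $\Gamma$-formulas is consistent.
For a non-tautological clause $\gamma$, let $\theta_\gamma$ falsify $\gamma$ and give all other variables the value $a$.
Then $\Phi\not\models\gamma$ if and only if $\theta_\gamma$ satisfies $\Phi$, so entailment is in P.
By~\eqref{eq:rel}, $\psi$ is relevant exactly when some such clause $\gamma$ of $\alpha$ has
\[
\theta_\gamma\not\models\psi\quad\text{and}\quad\{\psi\}\cup\{\delta\in\Delta\mid\theta_\gamma\models\delta\}\models\alpha.
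\]

Verification takes polynomially many satisfiability tests on subsets of the input formulas, with some variables preassigned.
For constant-valid $\Gamma$, the same is true of existence, which just asks whether $\Delta\models\alpha$.
Each test takes time $2^{O(k)}N^{O(1)}$, and polynomial time if $\Gamma$ is Taylor.

Suppose that $\Gamma$ is not Taylor.
The interpretation of 3-SAT gives a linear-size reduction to formulas over $\Gamma$, equality, and the singletons.
Remove singletons and equalities as in Lemma~\ref{lem:implement}.
If two reserved variables get identified, the input is unsatisfiable.
Otherwise, we obtain a $\Gamma$-formula $\chi$ with $O(M)$ variables that has a standard model exactly when the input is satisfiable.

Let $\nu=\bigvee_a(v_a\ne a)$.
For constant-valid $\Gamma$, the set $\{\chi\}$ contains a support for $\nu$ exactly when $\chi$ has no standard model.
For verification, choose $R\in\Gamma$ and $t\notin R$, and take fresh tuples $\bar z,\bar z'$.
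Then $\{\chi\land R(\bar z'),\,R(\bar z)\}$ is a support for $(\bar z'\ne t)\land(\nu\lor\bar z\ne t)$ exactly when $\chi$ has a standard model.
Both instances have pathwidth $O(M)$.
\end{proof}

\section{Claims in Schaefer's Framework}
Now let $D=\{0,1\}$, and require the claim to be a $\Gamma$-formula.
A language is \emph{Schaefer} if it is Horn, dual-Horn, bijunctive, or affine.
On this domain, Schaefer and Taylor coincide.
A language is \emph{complementive} if its relations are closed under flipping all entries.
It is \emph{IHS-B of width $r$} if all its relations are conjunctions of positive clauses of width at most $r$, implications, and negative literals, or if the dual condition holds.

\begin{theorem}\label{thm:bool}
For every finite set $\Gamma$ of nonempty Boolean relations, $\ARG(\Gamma)$ is in $\mathrm P$ or has exponent $k$, $k\log k$, $k^d$, or $2^k$, as listed in Table~\ref{tab:bool}.
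\end{theorem}
\begin{proof}
Writing the claim as a CNF adds no edge to the graph, so the upper bounds follow from Theorem~\ref{thm:main}.
Here affine languages have a Mal'tsev polymorphism, and bijunctive languages have a majority polymorphism.
IHS-B languages of width $r$ have a near-unanimity polymorphism of arity $r+1$, and hence an $(r+1)$-edge polymorphism.
Majority likewise gives a $3$-edge polymorphism.

For the lower bounds, write $t=v_1$ and $f=v_0$.
We use the following definitions by $\Gamma$-formulas without auxiliary variables~\cite[Lemma~4.6]{CES14}.
\begin{itemize}
\item If $\Gamma$ is $1$-valid but not $0$-valid, it defines the positive literal, and dually.
\item If $\Gamma$ is $0$-valid and $1$-valid but not complementive, it defines implication.
\item If $\Gamma$ is neither $0$- nor $1$-valid, it defines a relation $\sigma(x,y)$. This is $x\ne y$ if $\Gamma$ is complementive, and $x\land\neg y$ otherwise.
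\end{itemize}

First let $\Gamma$ be constant-valid and not Schaefer.
Take $\chi$ from the proof of Lemma~\ref{lem:rest}.
If $\Gamma$ is only $1$-valid, use the knowledge-base $\{\chi\land t\}$ and the claim $f$.
The dual case is symmetric.
If $\Gamma$ is both $0$- and $1$-valid, obtain the claim by substituting $t,f$ into some $R\in\Gamma$ according to a tuple outside $R$.
This claim holds when $t=f$ and fails on standard assignments.
Use $\{\chi\}$ if $\Gamma$ is complementive, and $\{\chi\land(f\to t)\}$ otherwise.
In each case, a support exists exactly when $\chi$ has no standard model.

From now on, $\Gamma$ is not constant-valid.
In Lemma~\ref{lem:choice}, conjoin $\sigma(t,f)$ to every option instead of adding literals to the claim.
Every model of a choice is then standard or, for complementive $\Gamma$, the complement of a standard model.
So a $\Gamma$-formula is entailed exactly when it holds in all standard models.
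It therefore suffices to construct the systems of Lemma~\ref{lem:eth} with claims that are $\Gamma$-formulas, which may use $t$ and $f$.
On standard assignments, $\sigma(u,f)$ and $\sigma(t,u)$ express $u$ and $\neg u$.
Thus literals are available as claims.
The substitutions in Cases 2--4 are of the kind familiar from weak bases~\cite{Lagerkvist14}.

\textbf{Case 1.} All relations are conjunctions of literals.
Use the independent family $C_j=\beta_j=\neg u_j$, for $j\in[k]$.

\textbf{Case 2.} $\Gamma$ is affine, and some $R\in\Gamma$ is not a product.
Write $R=a+V$ for a vector space $V$ over $\mathbb F_2$.
The nonzero vectors of inclusion-minimal support span $V$, so one of them, say $w$, is not a unit vector.
Fix the coordinates outside its support according to $a$.
Only $a$ and $a+w$ remain.
If $a$ is constant on the support, divide the support into two nonempty parts to obtain the claim $u=u'$.
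Otherwise, divide it according to $a$ to obtain $u\ne u'$.

Either relation implements equality.
If $\Gamma$ is not bijunctive, it also implements $x\oplus y=z$, by Post's lattice~\cite{Post41} and Lemma~\ref{lem:implement}.
So we have the required function family with $\kappa$ the identity.
Use Case~2 of Lemma~\ref{lem:eth}.
If the available claim is $u_j\ne u_j'$, let the clause options define $u'_j$ as the negation of $g_c(\bar x)$.

\textbf{Case 3.} $\Gamma$ is bijunctive and not affine.
A bijunctive relation is determined by its projections of arity at most two.
So some $R\in\Gamma$ has a binary projection equal to a clause $\ell_1\lor\ell_2$.
Choose $a,b,c\in R$ on which $(\ell_1,\ell_2)$ takes the values $(1,0)$, $(0,1)$, and $(1,1)$.
Replace $c$ by the majority of $a,b,c$.

On these three tuples, every coordinate now behaves like a constant or like one of $\ell_1,\neg\ell_1,\ell_2,\neg\ell_2$.
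Substituting variables accordingly gives a constraint $C(p,p',q,q')$.
When $p'=\neg p$ and $q'=\neg q$, it holds exactly if $p\lor q$ holds.
The constraints $C(p_i,p_i',q_j,q_j')$ for $i,j\in[k]$, each serving as its own claim, form an independent family of size $k^2$.

\textbf{Case 4.} $\Gamma$ is IHS-B of least width $r\ge3$, say with positive clauses.
Some $R\in\Gamma$ has a prime implicate $x_1\lor\dots\lor x_r$.
For each $i$, choose $a^i\in R$ that makes $x_i$ true and the other $r-1$ variables false.
Put $b=\bigvee_{i<j}(a^i\land a^j)$.
As $R$ is closed under $x\lor(y\land z)$, it contains every $a^i\lor b$ and all joins of these tuples.

Each coordinate is true in all, in none, or in exactly one of the tuples $a^i\lor b$.
Substitute $t$, $f$, or a variable $p_i$ accordingly.
The resulting constraint is equivalent to $p_1\lor\dots\lor p_r$ on standard assignments.
Applying it to all transversals of $r$ disjoint sets of $k$ variables gives an independent family of size $k^r$.
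Each constraint again serves as its own claim.

\textbf{Case 5.} None of the above applies.
By Post's lattice, $\Gamma$ with constants defines all Horn relations or all dual-Horn relations.
By symmetry, assume the former.
Lemma~\ref{lem:implement} implements $x\to y$ and $x\land y\to z$.
Take shared variables $p_1,\dots,p_k$ with $k=O(\log M)$, and associate a different $\lfloor k/2\rfloor$-element set $T_j\subseteq[k]$ with each clause $\gamma_j$.
A chain of Horn clauses implements $C_j=\neg\bigwedge_{i\in T_j}p_i$ with $O(k)$ auxiliary variables.

Form the groups of Case~1 of Lemma~\ref{lem:eth}.
For every $j$, add a group with a private variable $u_j$ and the single option $\bigwedge_{i\in T_j}(u_j\to p_i)$.
The claim is $\bigwedge_j\neg u_j$.
Setting all $p_i$ and $u_j$ to false extends to a standard model of every choice.

A choice containing $C_j$ forces $\neg u_j$.
If it does not contain $C_j$, make exactly $u_j$ and the $p_i$ with $i\in T_j$ true among these variables.
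This extends to a standard model, because no other $T_{j'}$ is contained in $T_j$.
Hence the system is solvable exactly when the given 3-CNF is satisfiable.
It has polynomial size and width $O(\log M)$.
\end{proof}

\section{Conclusion and Outlook}
We have classified the treewidth dependence of existence, verification, and relevance for all finite constraint languages, with CNF claims and under ETH.
Apart from the degenerate languages of Theorem~\ref{thm:main}, existence and relevance cost as much as storing one definable relation on a bag.
They can be solved in time $2^{k^{O(1)}}N^{O(1)}$ exactly when the language has an edge polymorphism.

This boundary differs from the classical one.
Affine and Horn argumentation are both NP-complete~\cite{CES14}, but their exponents are $k^2$ and $2^{\Theta(k)}$.
The classification also limits SAT encodings.
If a problem has exponent $e$, then under ETH no reduction running in time $2^{o(e(k))}N^{O(1)}$ maps it to CNFs of treewidth $o(e(k))$.

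Two questions remain.
First, over domains with more than two elements, our doubly exponential bound uses claim clauses of width $\Theta(k)$.
The other lower bounds use clauses of bounded width, and on the Boolean domain literals suffice for the doubly exponential bound.
We have not determined the exponents on larger domains when all claim clauses must have bounded width, or when the claim must be a $\Gamma$-formula.
Second, we have determined the order of each exponent but not its leading constant.
It would be interesting to know whether, under the Strong ETH, this constant is also given by a count of definable relations.

\end{document}
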